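\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RL}{\mathrm{RegLoss}_\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\seeapp}[1]{\par\noindent Proof. See Appendix~\ref{#1}.\hfill$\square$}

\title{Neuron-Wise Descent with Restarts Reaches Near-Optimal Loss\\ from Every Initialization without Over-Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the training of single hidden layer ReLU networks on $m$ samples in dimension $n$ under the data-weighted regularizer of Tschernutter, Kraus, and Feuerriegel. We add two closed-form descent steps to their algorithm DCON: a rescaling, and a randomized restart of one neuron. On incoherent inputs, the resulting algorithm reaches expected training loss $\varepsilon$ with $O(m/(n\varepsilon))$ neurons in $O(m/(n\varepsilon))$ iterations. This holds for every initialization and all bounded labels, with no logarithmic factors. For noisy labels, the objective converges to within a constant factor of its global minimum over networks of any width. The assumption on the inputs is deterministic and affine invariant, and it covers Gaussian inputs with any covariance and polynomially many samples. For random labels, a separation of the inputs suffices in place of incoherence, at a polylogarithmic cost.
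\end{abstract}

\section{Introduction}

Single hidden layer feedforward neural networks (SLFNs) are a basic model for nonlinear regression. An SLFN with $N$ neurons and $n$ inputs has about $Nn$ parameters, so one may hope to fit $m$ samples once $N$ is of order $m/n$. Networks of this size that fit the data are known to exist. It is much less clear whether a descent method can be relied on to find one.

We consider samples $x_j\in\R^n$, labels $y_j\in\R$, the activation $\sigma=\max(\cdot,0)$, and the objective
\begin{equation}
\RL(\theta)=\underbrace{\frac1m\sum_{j=1}^m\Big(y_j-\sum_{i=1}^N\alpha_i\sigma(\ip{w_i}{x_j}+b_i)\Big)^2}_{\mathrm{Loss}(\theta)}
+\frac{\gamma}{m}\sum_{i=1}^N\Big(\alpha_i^2+\sum_{j=1}^m(\ip{w_i}{x_j}+b_i)^2\Big)
\tag{\textsf{PNN}}\label{eq:PNN}
\end{equation}
with $\theta=(\alpha,W,b)$ and $\gamma>0$. \citet{TKF} introduced this data-weighted regularizer and the algorithm DCON, which updates one neuron at a time by a difference-of-convex functions algorithm (DCA). Their aim was a guarantee that needs neither a special initialization nor over-parameterization. They proved convergence in value and, under further assumptions, convergence to a critical point. This leaves open how good the limit is, and without a change of the algorithm it can be poor. For example, the zero network is a fixed point at every width.

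In this paper, we show that a small change yields a guarantee on the value itself. After each sweep, our algorithm R-DCON rescales the network and offers its smallest neuron one new direction. Neither step increases \eqref{eq:PNN}. The analysis rests on a property of the data-weighted regularizer: the penalty of a neuron bounds the norm of its output on the data. Hence some neuron is always cheap to replace. The main work is to find a good replacement for an arbitrary residual.

Our contributions are as follows.
\begin{quote}\begin{enumerate}
\item On incoherent inputs, R-DCON reaches loss $\varepsilon$ with $O(m/\varepsilon)$ parameters, from every initialization and for all bounded labels (Theorem~\ref{thm:main}).
\item For noisy labels, it approximates the global minimum of \eqref{eq:PNN} within a constant factor (Theorem~\ref{thm:approx}). For fixed small $\varepsilon$, the width is optimal up to a factor $O(\log(m/n))$.
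\item With a second restart rule, we obtain a guarantee on arbitrary data (Theorem~\ref{thm:general}). It gives nearly the same width when the coherence merely tends to zero, and for random labels when the inputs are merely separated (Theorem~\ref{thm:sep}).
\end{enumerate}\end{quote}

Section~\ref{sec:back} reviews earlier work, and Section~\ref{sec:prob} fixes the setting. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:conv} analyzes it, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

Earlier guarantees concern (i)~descent methods, (ii)~explicit constructions, or (iii)~convex and greedy methods.

\textbf{\emph{Descent methods:}} Gradient descent fits the data from a random initialization when the network is very wide \citep{Du,OS}. Near the width $m/n$, guarantees are known for random inputs and a suitably scaled initialization \citep{Daniely,MZ}, and for a constrained neighborhood of a special initialization \citep{Zhang}. \citet{Akiyama} analyzes block coordinate descent on a formulation with auxiliary variables. For arbitrary initializations, descent paths to a global minimum of the unregularized loss exist when $N\ge m$ \citep{VBB}, and they can fail to exist when $N$ is about $m-2n$ \citep{SSG}. Under mild over-parameterization, \citet{SH} and \citet{Karhadkar} show that bad activation regions are rare, which does not exclude them.

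\textbf{\emph{Explicit constructions:}} The closest work is that of \citet{BELM}. Following \citet{Baum}, they interpolate with $O(m/n)$ neurons, but with large weights. Their harmonic network has nearly optimal weights and uses $m/(n\varepsilon)$ neurons, both up to logarithmic factors. These bounds are for normalized inputs whose inner products are at most $n^{-1/2}$, again up to logarithmic factors. We take from them the idea of moving a Gaussian weight along a residual-weighted sum of the samples with polynomial coefficients; see also the single gradient step of \citet{Daniely}. We use multilinear coefficients and a sign symmetry, which let us evaluate the expected ReLU output directly. This removes the logarithmic factors and permits any polynomially small coherence.

\textbf{\emph{Convex and greedy methods:}} Exact convex reformulations have size exponential in $n$ \citep{PE}. \citet{KP} obtain an $O(\sqrt{\log m})$-approximation of the weight decay problem for Gaussian inputs with $m$ proportional to $n$. Conditional gradient methods add one neuron at a time, but their subproblem is hard in general \citep{Bach}. Exchanging the smallest term of a sparse model is analyzed by \citet{SSZ}, and our descent estimate is in their spirit. Reinitializing weak neurons is also used in practice \citep{Dohare}.

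We are not aware of an earlier polynomial-time, neuron-wise descent method that reaches small loss from every initialization with $O(m)$ parameters.

\section{Optimization Problem}\label{sec:prob}

\subsection{Problem Statement}

Let $d=n+1$, and let $M\in\R^{m\times d}$ have rows $(x_j,1)$. Like \citet{TKF}, we assume that $M$ has full column rank. Put
\[
U=M(M^TM)^{-1/2},\qquad v_i=(M^TM)^{1/2}(w_i,b_i),\qquad f_\theta=\sum_{i=1}^N\alpha_i\sigma(Uv_i)\in\R^m .
\]
Then $U^TU=I$, and \eqref{eq:PNN} becomes
\[
F(\theta):=m\,\RL(\theta)=\|y-f_\theta\|^2+\gamma R(\theta),\qquad R(\theta)=\sum_{i=1}^N(\alpha_i^2+\|v_i\|^2).
\]
The \emph{size} of neuron $i$ is $s_i=|\alpha_i|\|v_i\|$, and $\sum_is_i$ is the \emph{total weight}. The property of the regularizer that we need is
\begin{equation}\label{eq:size}
\|\alpha_i\sigma(Uv_i)\|\le s_i\le\tfrac12(\alpha_i^2+\|v_i\|^2).
\end{equation}
For $\rho\in\R^m$, we measure the quality of a direction $v$ by $q_\rho(v)=|\ip{\rho}{\sigma(Uv)}|/\|v\|$, with $q_\rho(0)=0$. We write $\circ$ for the entrywise product, and $\Phi$ and $\varphi$ for the standard normal distribution function and density.

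\subsection{Assumptions on the Data}

Let $u_j$ be the rows of $U$, and let $\tau_j=\|u_j\|^2$ be the leverage scores. They sum to $d$. They lie in $[1/m,1]$, because $M$ has a constant column. Put $\tau_*=\min_j\tau_j$. Let $Z$ have rows $z_j=u_j/\|u_j\|$, let $G=ZZ^T$, and call $\mu=\max_{j\ne l}|G_{jl}|$ the \emph{coherence}. The numbers $\tau_j$ and $G_{jl}$ are unchanged by invertible affine maps of the inputs.

\begin{assumption}[Leverage]\label{ass:lev}
We have $\tau_*\ge\beta d/m$ for a constant $\beta>0$.
\end{assumption}
\begin{assumption}[Incoherence]\label{ass:inc}
We have $\mu\le m^{-\nu}$ for a constant $\nu>0$.
\end{assumption}

\begin{proposition}[Gaussian inputs]\label{prop:gauss}
Fix $K>1$ and let $4d\le m\le d^K$. Draw the $x_j$ independently from any nondegenerate Gaussian distribution. With probability tending to one as $d\to\infty$, both assumptions hold with an absolute constant $\beta$ and $\nu=1/(3K)$, and $\max_j\tau_j\le d/(\beta m)$.
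\seeapp{app:gauss}
\end{proposition}

\section{R-DCON Algorithm}\label{sec:alg}

A sweep of DCON runs DCA on each neuron and then solves a ridge regression problem for $\alpha$. The only property of the sweep that we use is that it does not increase $F$. In particular, DCA may be stopped after any number of steps.

\subsection{Rescaling and Restart Steps}

The \textbf{rescaling step} replaces $\theta$ by $\sqrt t\,\theta$, where $t\ge0$ minimizes $\|y-tf_\theta\|^2+t\gamma R(\theta)$. Thus
\[
t=\big(\ip{y}{f_\theta}-\gamma R(\theta)/2\big)_+\big/\|f_\theta\|^2,
\]
with $t=0$ if $f_\theta=0$.

The \textbf{restart step} receives a direction $v$. Let $i$ be a neuron of smallest size, and let $\rho'=y-f_\theta+\alpha_i\sigma(Uv_i)$ be the residual without it. For a unit vector $e$, put
\[
\Gamma(e)=\frac{\big(|\ip{\rho'}{\sigma(Ue)}|-\gamma\big)_+}{\|\sigma(Ue)\|},
\]
where $0/0=0$. Among the normalizations of $v$ and $v_i$, ignoring zero vectors, choose the $e$ with larger $\Gamma(e)$. Replace the neuron by
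\[
v_i=\lambda e,\qquad \alpha_i=\lambda\,\mathrm{sign}\ip{\rho'}{\sigma(Ue)},\qquad \lambda=\sqrt{\Gamma(e)/\|\sigma(Ue)\|}.
\]
This is the best neuron with direction $e$. If both vectors vanish, set the neuron to zero.

\subsection{Restart Rules}

A restart rule draws $v$ given the residual $\rho=y-f_\theta$. Below, $g,g_0,g_1,\dots$ are independent standard Gaussian vectors in $\R^d$.

\textbf{Rule A.} Let $D\ge5$ be the smallest integer with $D\ge4/\nu$ and $D\equiv1\pmod 4$. Put
\[
\kappa=\frac{(D-2)!!}{\sqrt{2\pi}\,(D+1)^{D/2}},\qquad \eta=\frac{\kappa}{15}.
\]
With $c=\mathrm{sign}(\rho)$ and an independent uniform sign $\omega$, return
\begin{equation}\label{eq:ruleA}
v=g_0+g_1+\dots+g_D+\omega\eta a,\qquad a=U^T(c\circ Zg_1\circ\dots\circ Zg_D).
\end{equation}
The correction $a$ is essential. For a random sign vector $\rho$, any direction drawn independently of $\rho$ has $\E q_\rho(v)^2\le1$, whereas we will see that Rule A attains order $d$.

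\textbf{Rule B.} This rule has a smoothing parameter $\zeta\in(0,1]$. Define the trust region
\[
\mathcal A=\{a\in\R^d:\ \|Za\|_\infty\le1,\ \|a\|\le\sqrt d\}.
\]
Let $a$ be the maximizer of least norm of the linear function $a\mapsto\ip{\rho}{\Phi(Zg/\zeta)\circ Ua}$ over $\mathcal A$. With an independent $t$ uniform on $[-\frac12,\frac12]$, return $v=g+\zeta(g_0+ta)$.

\subsection{Pseudocode}

\begin{algorithm}[H]
\caption{R-DCON}
\KwIn{Arbitrary parameters $\theta^0$, a restart rule}
\For{$k=1,2,\dots$}{
Apply one sweep of DCON to $\theta^{k-1}$\;
Apply the rescaling step to obtain $\bar\theta^k$\;
Draw $v$ by the restart rule for $\rho=y-f_{\bar\theta^k}$\;
Apply the restart step with $v$ to obtain $\theta^k$\;
}
\end{algorithm}

\subsection{Computational Complexity}

The matrix $U$ is computed once, in $O(md^2)$ operations. Given $f_\theta$, and for fixed $\nu$ and $N\le m$, the two new steps with Rule A cost $O(md)$ per iteration. Theorem~\ref{thm:main} needs $O(N)$ iterations. Altogether, these steps therefore cost as much as a constant number of evaluations of the network on the training set. Rule B solves one convex program in $d$ variables per iteration.

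\section{Convergence Analysis}\label{sec:conv}

We first state a condition on the restart rule and then verify it for both rules. Afterward, we derive the guarantees and compare them with lower bounds.

\subsection{Convergence Condition}

For $V>0$ and $\Delta\ge0$, consider the following condition, in which the expectation is over the draw of $v$.
\begin{quote}
(R)\quad For all $\rho\in\R^m$: \quad $V\sqrt{\E\,q_\rho(v)^2}\ \ge\ \ip{\rho}{y}-\Delta\|\rho\|$.
\end{quote}

\begin{proposition}[Descent]\label{prop:descent}
Let (R) hold and let $N\ge6V/\gamma$. For every $\theta^0$, the sequence $F(\theta^k)$ is nonincreasing, $F(\theta^1)\le\|y\|^2$, and
\[
\E F(\theta^k)\le2\Delta^2+4\gamma V+\frac{16V^2}{k}\qquad(k\ge1).
\]
Almost surely, $\lim_kF(\theta^k)\le2\Delta^2+4\gamma V$. The last bound also holds at every $\theta$ that cannot be improved by changing a single neuron.
\seeapp{app:descent}
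\end{proposition}

\subsection{Proof of the Convergence Condition}

The central fact is that the signed mean output of one random neuron reproduces any prescribed bounded vector, entry by entry.

\begin{lemma}[Mean output]\label{lem:mean}
Let Assumption~\ref{ass:inc} hold and let $m\ge m_0(\nu)$. For every $c\in[-1,1]^m$, the vector $v$ in \eqref{eq:ruleA} satisfies
\[
\E\big[\omega\,\sigma(\ip{u_j}{v})\big]=\eta\kappa\tau_j(c_j+e_j),\qquad |e_j|\le\frac{|c_j|}{5}+\frac1{20m}\qquad(j=1,\dots,m).
\]
Moreover, $\E\|v\|^2\le(D+2)d$.
\seeapp{app:mean}
\end{lemma}

\begin{proposition}[Rule A]\label{prop:A}
In the setting of Lemma~\ref{lem:mean}, Rule A satisfies (R) for all $y\in[-1,1]^m$, with $\Delta=0$ and $V=C(\nu)\sqrt d/\tau_*$.
\seeapp{app:A}
\end{proposition}

Rule B competes with linearized networks of infinite width. For $B>0$, let $\mathcal T_\zeta(B)$ be the set of vectors
\[
p=B\,\E\big[\Phi(Zg/\zeta)\circ U\bar a(g)\big],\qquad \bar a:\R^d\to\mathcal A\ \text{measurable}.
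\]

\begin{proposition}[Rule B]\label{prop:B}
For all data, all $y\in\R^m$, and all $p\in\mathcal T_\zeta(B)$, Rule B satisfies (R) with
\[
\Delta=\|y-p\|+1,\qquad V=C\zeta^{-1}B\sqrt d\,\log^3(2+Bd),
\]
where $C$ is an absolute constant.
\seeapp{app:B}
\end{proposition}

\subsection{Global Convergence to Small Loss}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{ass:lev} and~\ref{ass:inc} hold and let $m\ge m_0(\nu)$. There is a constant $C=C(\beta,\nu)$ with the following property. If $N\ge Cm/(\gamma\sqrt d)$, then, for all $y\in[-1,1]^m$ and every initialization, R-DCON with Rule A satisfies
\[
\E\,\RL(\theta^k)\le\frac{C\gamma}{\sqrt d}+\frac{Cm}{dk},\qquad
\lim_{k\to\infty}\RL(\theta^k)\le\min\Big\{1,\frac{C\gamma}{\sqrt d}\Big\}\quad\text{almost surely}.
\]
Every network of this width that cannot be improved by changing one neuron has $\RL\le C\gamma/\sqrt d$.
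\par\noindent Proof. Combine Propositions~\ref{prop:descent} and~\ref{prop:A}, with $V\le C(\nu)m/(\beta\sqrt d)$.\hfill$\square$
\end{theorem}

For $\gamma=\varepsilon\sqrt d/(2C)$, the expected objective is at most $\varepsilon$ with $O(m/(\varepsilon d))$ neurons and iterations. Since $2\gamma\sum_is_i\le F$, the expected total weight is then $O(m/\sqrt d)$. None of these bounds depends on $\theta^0$.

\begin{theorem}[Arbitrary data]\label{thm:general}
Let $p\in\mathcal T_\zeta(B)$, let $V$ be as in Proposition~\ref{prop:B}, and let $N\ge6V/\gamma$. For all data and every initialization, R-DCON with Rule B satisfies
\[
\E\,\RL(\theta^k)\le\frac1m\Big(2(\|y-p\|+1)^2+4\gamma V+\frac{16V^2}{k}\Big).
\]
Proof. Combine Propositions~\ref{prop:descent} and~\ref{prop:B}.\hfill$\square$
\end{theorem}

The algorithm knows neither $p$ nor $B$. Suitable choices of $p$ let us weaken Assumption~\ref{ass:inc}.

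\begin{theorem}[Weak coherence and separation]\label{thm:sep}
Let Assumption~\ref{ass:lev} hold and let $m$ be sufficiently large. In each of the following cases, if $N\ge\Lambda m/(\gamma\sqrt d)$, then R-DCON with Rule B satisfies, from every initialization,
\[
\E\,\RL(\theta^k)\le\frac{\Lambda\gamma}{\sqrt d}+\frac{\Lambda^2m}{dk}+\frac8m .
\]
\begin{enumerate}
\item[(a)] The coherence tends to zero as $m\to\infty$, and $y\in[-1,1]^m$ is arbitrary. Here $\zeta=1$ and $\Lambda=m^{o(1)}$.
\item[(b)] We have $1-\mu^2\ge\delta^2$ with $\delta\ge1/m$, and the $y_j\in[-1,1]$ are independent with mean zero. Here $\zeta=\delta/(6\sqrt{\log m})$ and $\Lambda=C(\beta)\delta^{-2}\log^{9/2}m$. The claim holds with probability at least $1-4/m$ over $y$.
\end{enumerate}
\seeapp{app:sep}
\end{theorem}

In both cases, loss $\varepsilon\ge16/m$ is reached with $O(\Lambda^2m/(\varepsilon d))$ neurons.

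\subsection{Comparison with the Global Minimum}

We call the labels \emph{noisy} if, given the inputs, they are independent, lie in $[-1,1]$, and have variances at least $\varsigma^2>0$. Their means are arbitrary.

\begin{proposition}[Lower bounds]\label{prop:lower}
For any inputs and noisy labels, the following statements hold with probability at least $1-Ce^{-cd}$, for all networks of all widths. The constants $c,C>0$ depend only on $\varsigma$.
\begin{enumerate}
\item[(a)] $\RL(\theta)\ge c\min\{1,\gamma/\sqrt d\}$ for all $\gamma>0$.
\item[(b)] If $\mathrm{Loss}(\theta)\le c$, then $\sum_is_i\ge cm/\sqrt d$ and $N\ge cm/(d\log(em/d))$.
\end{enumerate}
\seeapp{app:lower}
\end{proposition}

\begin{theorem}[Constant-factor optimality]\label{thm:approx}
In the setting of Theorem~\ref{thm:main}, let the labels be noisy. With probability at least $1-Ce^{-cd}$ over the labels, R-DCON satisfies, from every initialization and almost surely,
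\[
\lim_{k\to\infty}\RL(\theta^k)\le C(\beta,\nu,\varsigma)\,\inf_\theta\RL(\theta).
\]
The infimum ranges over networks of all widths.
\par\noindent Proof. Combine Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}(a).\hfill$\square$
\end{theorem}

If the network may be built from scratch, Lemma~\ref{lem:mean} also replaces the factor $1/\varepsilon$ in the size of the harmonic network by $\log(1/\varepsilon)$. The error is then uniform, and the total weight is of optimal order.

\begin{proposition}[Uniform fit]\label{prop:uniform}
In the setting of Theorem~\ref{thm:main}, assume also $\max_j\tau_j\le d/(\beta m)$. For all $y\in[-1,1]^m$ and $\varepsilon\in(0,\frac12)$, there is a network with
\[
\|y-f_\theta\|_\infty\le\varepsilon,\qquad \sum_is_i\le\frac{Cm}{\sqrt d},\qquad N\le C\,\frac md\,\log^{D+1}m\,\log\frac1\varepsilon ,
\]
where $C=C(\beta,\nu)$.
\seeapp{app:uniform}
\end{proposition}

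\section{Conclusions and Future Work}\label{sec:concl}

With a rescaling and one restart per sweep, neuron-wise descent on \eqref{eq:PNN} reaches any fixed accuracy from every initialization, using a number of parameters linear in the sample size.

Our results have limits. They concern the objective value, and they give an approximation of the global minimum, not the minimum itself. The constants grow quickly with $1/\nu$, and we have not tested the method numerically. Two questions seem worth pursuing. The first is whether Theorem~\ref{thm:sep}(b) holds for all bounded labels. The second is whether DCA from a plain Gaussian direction already satisfies (R) with $V=O(m/\sqrt d)$.

\begin{thebibliography}{99}\small
\bibitem[Akiyama(2025)]{Akiyama} S.~Akiyama. Block coordinate descent for neural networks provably finds global minima. arXiv:2510.22667, 2025.
\bibitem[Bach(2017)]{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
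\bibitem[Baum(1988)]{Baum} E.~Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity}, 4, 1988.
\bibitem[Bubeck et~al.(2020)]{BELM} S.~Bubeck, R.~Eldan, Y.~T. Lee, and D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. \emph{NeurIPS}, 2020.
\bibitem[Daniely(2020)]{Daniely} A.~Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. arXiv:2003.12895, 2020.
\bibitem[Dohare et~al.(2024)]{Dohare} S.~Dohare et al. Loss of plasticity in deep continual learning. \emph{Nature}, 632, 2024.
\bibitem[Du et~al.(2019)]{Du} S.~Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem[Janson(1997)]{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Karhadkar et~al.(2024)]{Karhadkar} K.~Karhadkar, M.~Murray, H.~Tseran, and G.~Mont\'ufar. Mildly overparameterized ReLU networks have a favorable loss landscape. \emph{TMLR}, 2024.
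\bibitem[Kim \& Pilanci(2024)]{KP} S.~Kim and M.~Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. \emph{ICML}, 2024.
\bibitem[Ledoux \& Talagrand(1991)]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Montanari \& Zhong(2022)]{MZ} A.~Montanari and Y.~Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Oymak \& Soltanolkotabi(2019)]{OS} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.
\bibitem[Pilanci \& Ergen(2020)]{PE} M.~Pilanci and T.~Ergen. Neural networks are convex regularizers. \emph{ICML}, 2020.
\bibitem[Shalev-Shwartz et~al.(2010)]{SSZ} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 20, 2010.
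\bibitem[Sharifnassab et~al.(2020)]{SSG} A.~Sharifnassab, S.~Salehkaleybar, and S.~J. Golestani. Bounds on over-parameterization for guaranteed existence of descent paths in shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem[Soudry \& Hoffer(2017)]{SH} D.~Soudry and E.~Hoffer. Exponentially vanishing sub-optimal local minima in multilayer neural networks. arXiv:1702.05777, 2017.
\bibitem[Talagrand(1996)]{Tal} M.~Talagrand. A new look at independence. \emph{Ann. Probab.}, 24, 1996.
\bibitem[Tschernutter et~al.(2024)]{TKF} D.~Tschernutter, M.~Kraus, and S.~Feuerriegel. A globally convergent algorithm for neural network parameter optimization based on difference-of-convex functions. \emph{TMLR}, 2024. arXiv:2401.07936.
\bibitem[Venturi et~al.(2019)]{VBB} L.~Venturi, A.~Bandeira, and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR}, 20, 2019.
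\bibitem[Zhang et~al.(2021)]{Zhang} J.~Zhang, Y.~Zhang, M.~Hong, R.~Sun, and Z.-Q. Luo. When expressivity meets trainability: Fewer than $n$ neurons can work. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Optimization Problem}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

By affine invariance, we may take $x_j\sim\mathcal N(0,I)$. Write $\tilde x_j=(x_j,1)$, fix $j\ne l$, and let $A=\sum_{i\ne j,l}\tilde x_i\tilde x_i^T$. By the standard singular value bounds for Gaussian matrices, the spectrum of $A$ lies in $[cm,Cm]$ except with probability $Ce^{-cm}$. Also $\|\tilde x_j\|^2$ and $\|\tilde x_l\|^2$ lie in $[d/2,2d]$ except with probability $Ce^{-cd}$.

Let $Q$ be the Gram matrix of $\tilde x_j,\tilde x_l$ in the inner product given by $A^{-1}$. Its diagonal entries are of order $d/m$. Given $A$ and $x_l$, its off-diagonal entry is Gaussian, with mean and standard deviation at most $\|A^{-1}\tilde x_l\|\le C\sqrt d/m$ in absolute value. So this entry is at most $C\sqrt d\log m/m$ in absolute value, except with probability $o(m^{-2})$.

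By the Woodbury identity, the corresponding $2\times2$ block of $UU^T$ is $I-(I+Q)^{-1}$. Hence $\tau_j$ and $\tau_l$ are of order $d/m$, and $|G_{jl}|\le C\log m/\sqrt d\le m^{-1/(3K)}$ for large $d$. A union bound over $j,l$ finishes the proof.\hfill$\square$

\section{Convergence Analysis}

\subsection{Preliminaries}

We use two standard inequalities.
\begin{enumerate}
\item \emph{Hypercontractivity} \citep[Chapter 5]{Janson}. A polynomial $P$ of degree at most $D$ in Gaussian variables satisfies $\|P\|_{L^r}\le r^{D/2}\|P\|_{L^2}$ for $r\ge2$.
\item \emph{Convex concentration} \citep{Tal}. A convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $t$ or more with probability at most $4e^{-t^2/16}$.
\end{enumerate}
We also use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:cs}
\E|\ip{\rho}{\sigma(Uv)}|\le\sqrt{\E q_\rho(v)^2}\,\sqrt{\E\|v\|^2}.
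\end{equation}

\subsection{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

Consider a network $\theta$ just after rescaling, and write $F=F(\theta)$ and $\rho=y-f_\theta$. Since $t=0$ was admissible, $F\le\|y\|^2$. Optimality of the scale gives $2\ip{\rho}{f_\theta}=\gamma R(\theta)$, which also holds if $\theta=0$. Thus, by (R),
\begin{equation}\label{eq:dual}
F=2\ip{\rho}{y}-\|\rho\|^2\le2V\sqrt{\E q_\rho(v)^2}+\Delta^2 .
\end{equation}
By \eqref{eq:size}, the smallest size $s$ satisfies
\begin{equation}\label{eq:small}
s\le\frac{F}{2\gamma N}\le\frac{F}{12V},\qquad \|\rho'-\rho\|\le s .
\end{equation}

Next, consider the restart step. The terms of $F$ that depend on the chosen neuron are
\[
\|\rho'-\alpha_i\sigma(Uv_i)\|^2+\gamma(\alpha_i^2+\|v_i\|^2).
\]
For a neuron of size $t$ and direction $e$, they are at least
\begin{equation}\label{eq:block}
\|\rho'\|^2-2t\big(|\ip{\rho'}{\sigma(Ue)}|-\gamma\big)+t^2\|\sigma(Ue)\|^2 .
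\end{equation}
Equality holds if $|\alpha_i|=\|v_i\|$ and $\alpha_i$ has the sign of $\ip{\rho'}{\sigma(Ue)}$. The minimum over $t\ge0$ is $\|\rho'\|^2-\Gamma(e)^2$.

Let $\Gamma$ be the value selected by the restart step, so that the new value of these terms is $\|\rho'\|^2-\Gamma^2$. The old direction was a candidate, so $F$ does not increase. By \eqref{eq:block} and $\|\sigma(Ue)\|\le1$, the old value was at least $\|\rho'\|^2-2s\Gamma$. Furthermore, $\Gamma\ge q_\rho(v)-s-\gamma$. The decrease of $F$ is therefore at least
\[
(\Gamma^2-2s\Gamma)_+\ge(\Gamma-2s)_+^2\ge\big(q_\rho(v)-\gamma-3s\big)_+^2 .
\]
Put $F_*=2\Delta^2+4\gamma V$. The triangle inequality in $L^2$, followed by \eqref{eq:dual} and \eqref{eq:small}, bounds the expected decrease from below by
\begin{equation}\label{eq:decrease}
\Big(\sqrt{\E q_\rho(v)^2}-\gamma-3s\Big)_+^2
\ge\Big(\frac{F-\Delta^2}{2V}-\gamma-\frac{F}{4V}\Big)_+^2=\frac{(F-F_*)_+^2}{16V^2}.
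\end{equation}

Let $A_k=\E F(\theta^k)-F_*$ and $\bar A_k=\E F(\bar\theta^k)-F_*\le A_{k-1}$. Jensen's inequality gives $A_k\le\bar A_k-(\bar A_k)_+^2/(16V^2)$. If $A_k>0$, it follows that
\[
\frac1{A_k}\ge\frac1{\bar A_k}+\frac1{16V^2}\ge\frac1{A_{k-1}}+\frac1{16V^2}.
\]
Hence $A_k\le16V^2/k$. Summing \eqref{eq:decrease} also gives $\sum_k\E(F(\bar\theta^k)-F_*)_+^2<\infty$, which proves the almost sure bound.

Finally, suppose that $\theta$ cannot be improved by changing one neuron. Then the scale of each neuron is optimal. Summing these optimality conditions gives $2\ip{\rho}{f_\theta}=\gamma R(\theta)$, so \eqref{eq:decrease} applies. The decrease is zero, and thus $F\le F_*$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

Constants $C_D$ depend only on $D$. We have $\mu^D\le m^{-4}$, so $m(2\mu)^D\le1$ for large $m$. In particular, the entrywise power $G^{\circ D}$ has operator norm at most $2$. For a unit vector $e$, the vector $\lambda=c\circ Ue$ has norm at most $1$, and so
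\begin{equation}\label{eq:var}
\E\ip{e}{a}^2=\lambda^TG^{\circ D}\lambda\le2 .
\end{equation}
Hence $\E\|v\|^2=(D+1)d+\eta^2\E\|a\|^2\le(D+2)d$.

\underline{Step 1: Isolating sample $j$.} Write $g_i=t_iz_j+g_i^\perp$ with $g_i^\perp\perp z_j$. The $t_i$ are independent standard Gaussians, independent of the $g_i^\perp$. Put $t=(t_1,\dots,t_D)$, $\Pi=t_1\cdots t_D$, and $\lambda=c\circ Uz_j$. Then
\[
A:=\ip{z_j}{a}=\sqrt{\tau_j}\,c_j\Pi+P(t),\qquad
P(t')=\sum_{l\ne j}\lambda_l\prod_{i=1}^D\big(G_{jl}t_i'+\ip{z_l}{g_i^\perp}\big).
\]
The random polynomial $P$ is independent of $t$. As in \eqref{eq:var}, $\E P(t)^2\le2$. Its expansion is $P(t')=\sum_{S\subseteq\{1,\dots,D\}}P_S\prod_{i\in S}t_i'$, with
\[
P_S=\sum_{l\ne j}\lambda_lG_{jl}^{|S|}\prod_{i\notin S}\ip{z_l}{g_i^\perp}.
\]
For distinct $l,l'\ne j$, the covariance of $\ip{z_l}{g_i^\perp}$ and $\ip{z_{l'}}{g_i^\perp}$ is $G_{ll'}-G_{jl}G_{jl'}$, which is at most $2\mu$ in absolute value. Since $\|\lambda\|\le1$ and $\|\lambda\|_1^2\le m$,
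\begin{equation}\label{eq:PS}
\E P_S^2\le\mu^{2|S|}\big(1+m(2\mu)^{D-|S|}\big)\le2\mu^{|S|}.
\end{equation}

\underline{Step 2: Sign symmetry.} Let $\bar\sigma(x)=\E\sigma(x+t_0)$. Then $\bar\sigma'=\Phi$, and all derivatives of positive order are bounded. Define
\[
\Psi(t,x)=2^{-D-1}\sum_{\omega_0,\dots,\omega_D=\pm1}\omega_0\omega_1\cdots\omega_D\ \bar\sigma\Big(\omega_0x+\sum_{i=1}^D\omega_it_i\Big).
\]
This function is odd in each $t_i$. Replacing $g_i$ by $-g_i$, for any $i\ge1$, preserves the joint law and changes the signs of both $t_i$ and $A$. Averaging over these replacements gives
\[
\E[\omega\,\sigma(\ip{z_j}{v})]=\E\Psi(t,\eta A)=T_1+T_2,
\]
where $T_1=\E\Psi(t,\eta P(t))$ and $T_2=\E[\Psi(t,\eta A)-\Psi(t,\eta P(t))]$.

\underline{Step 3: The other samples cancel.} Now change the signs of the $t_i$ while keeping $P$ fixed. By the oddness of $\Psi$,
\[
T_1=\E\ 2^{-D}\sum_{\omega_1,\dots,\omega_D=\pm1}\omega_1\cdots\omega_D\ \Psi\big(t,\eta P(\omega_1t_1,\dots,\omega_Dt_D)\big).
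\]
The expression under the expectation is a mixed difference. It equals $\Pi$ times the average of $\partial_{t_1'}\cdots\partial_{t_D'}\Psi(t,\eta P(t'))$ over the box $|t_i'|\le|t_i|$. By the chain rule, this derivative is a sum over the partitions $\{S_1,\dots,S_r\}$ of $\{1,\dots,D\}$ of the terms
\[
\eta^r\,(\partial_x^r\Psi)(t,\eta P(t'))\ \partial_{S_1}P(t')\cdots\partial_{S_r}P(t'),
\]
where $\partial_S$ differentiates once in each variable of $S$. We have $|\partial_x^r\Psi|\le C_D$. On the box,
\[
|\partial_SP(t')|\le\prod_{i=1}^D(1+|t_i|)\sum_{S'\supseteq S}|P_{S'}| .
\]
By \eqref{eq:PS} and hypercontractivity, the right-hand side has $L^{D+1}$ norm at most $C_D\mu^{|S|/2}$. The block sizes of a partition sum to $D$, so H\"older's inequality yields
\[
|T_1|\le C_D\mu^{D/2}\le C_Dm^{-2}.
\]

\underline{Step 4: The contribution of sample $j$.} We have $|\partial_x^2\Psi|\le1$ and $\sqrt{\tau_j}|c_j|\le1$. The mean value theorem gives
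\[
\big|T_2-\eta\sqrt{\tau_j}\,c_j\,\E[\Pi\,\partial_x\Psi(t,0)]\big|
\le\eta^2\sqrt{\tau_j}\,|c_j|\ \E\big[|\Pi|(|P(t)|+|\Pi|)\big]\le3\eta^2\sqrt{\tau_j}\,|c_j| .
\]
By symmetry and Gaussian integration by parts in each $t_i$,
\[
\E[\Pi\,\partial_x\Psi(t,0)]=\E\big[\Pi\,\Phi(t_1+\dots+t_D)\big]=\E\,\varphi^{(D-1)}(t_1+\dots+t_D).
\]
The last expression is the $(D-1)$-th derivative at zero of the $\mathcal N(0,D+1)$ density. Since $D\equiv1\pmod4$, it equals $\kappa$.

Finally, $\sigma(\ip{u_j}{v})=\sqrt{\tau_j}\,\sigma(\ip{z_j}{v})$. The claimed identity therefore holds with
\[
|e_j|\le\frac{3\eta}{\kappa}|c_j|+\frac{C_Dm^{-2}}{\eta\kappa\sqrt{\tau_j}} .
\]
As $\tau_j\ge1/m$, this is at most $|c_j|/5+1/(20m)$ for large $m$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:A}}\label{app:A}

Lemma~\ref{lem:mean} with $c=\mathrm{sign}(\rho)$ gives
\[
\E|\ip{\rho}{\sigma(Uv)}|\ge\E[\omega\ip{\rho}{\sigma(Uv)}]\ge\tfrac34\eta\kappa\tau_*\|\rho\|_1\ge\tfrac34\eta\kappa\tau_*\ip{\rho}{y}.
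\]
By \eqref{eq:cs}, (R) holds with $\Delta=0$ and $V=4\sqrt{(D+2)d}/(3\eta\kappa\tau_*)$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:B}}\label{app:B}

Condition on $g$, and hence on $a$. With $\bar\sigma$ as above, the mean of $\ip{\rho}{\sigma(Uv)}$ over $g_0$ is
\[
h(t)=\zeta\sum_j\rho_j\sqrt{\tau_j}\ \bar\sigma\big(\ip{z_j}{g}/\zeta+t\ip{z_j}{a}\big).
\]
Its derivative at zero is $h'(0)=\zeta\ip{\rho}{\Phi(Zg/\zeta)\circ Ua}$. By the choice of $a$, we have $\E h'(0)\ge\zeta\ip{\rho}{p}/B$.

The function $\bar\sigma''=\varphi$ is entire and has modulus below $1$ within distance $1$ of the real line. By Cauchy's estimates, the Taylor coefficients of $\bar\sigma$ of order at least two are at most $1$ in absolute value at every real point. Let $T$ be the Taylor polynomial of $h$ at zero of degree $K\ge1$. Since $|t\ip{z_j}{a}|\le\frac12$ and $\sum_j|\rho_j|\sqrt{\tau_j}\le\sqrt d\|\rho\|$,
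\[
|h(t)-T(t)|\le\zeta2^{-K}\sqrt d\,\|\rho\|\qquad(|t|\le\tfrac12).
\]
Expand $T$ in the Legendre polynomials $L_i(2t)$. The coefficients are $(2i+1)\E_t[T(t)L_i(2t)]$. We have $|L_i|\le1$ on $[-1,1]$, and $|L_i'(0)|\le i$ by Bernstein's inequality. Thus
\[
|h'(0)|=|T'(0)|\le\sum_{i=1}^K2i(2i+1)\,\E_t|T(t)|\le6K^3\,\E_t|T(t)| .
\]
Averaging over $g$ and using Jensen's inequality in $g_0$, we obtain
\[
\frac{6K^3B}{\zeta}\,\E|\ip{\rho}{\sigma(Uv)}|\ge\ip{\rho}{p}-6K^32^{-K}B\sqrt d\,\|\rho\| .
\]
Choose $K=O(\log(2+Bd))$ with $6K^32^{-K}B\sqrt d\le1$. The right-hand side is then at least $\ip{\rho}{y}-\Delta\|\rho\|$. Since $\sqrt{\E\|v\|^2}\le\frac52\sqrt d$, the claim follows from \eqref{eq:cs}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

We construct $p\in\mathcal T_\zeta(B)$ with $\|y-p\|\le1$. Put $c_j=y_j\tau_*/\tau_j\in[-1,1]$. For a function $\psi$, define
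\[
a^0(g)=U^T\big(c\circ\psi(Zg)\big),\qquad J(x)=\E[\Phi(t/\zeta)\psi(t')],
\]
where $t,t'$ are standard Gaussians with correlation $x$. Suppose that, for some $\ell>0$,
\begin{equation}\label{eq:gate}
|J(1)|\ge m^{-2},\quad \max_{j\ne l}|J(G_{jl})|\le m^{-16},\quad \E\|a^0\|^2\le2m,\quad \Pr\nolimits_g(a^0\notin\ell\mathcal A)\le m^{-16}.
\end{equation}
Since $\mathcal A$ is symmetric and contains zero, the vector
\[
p=\frac{1}{J(1)\tau_*}\,\E\big[\mathbf 1\{a^0\in\ell\mathcal A\}\ \Phi(Zg/\zeta)\circ Ua^0\big]
\]
lies in $\mathcal T_\zeta(B)$ for $B=\ell/(|J(1)|\tau_*)$. Without the indicator, its $j$-th entry would be
\[
\frac{1}{J(1)\tau_*}\sum_lJ(G_{jl})\ip{u_j}{u_l}c_l .
\]
The term $l=j$ equals $y_j$, and the other terms contribute at most $m^{-12}$. By the Cauchy--Schwarz inequality, the indicator changes the vector by at most $m^3\sqrt{2m}\,m^{-8}$ in norm. Hence $\|y-p\|\le1$. Theorem~\ref{thm:general} then gives the claim for any $\Lambda\ge6V\sqrt d/m$. By Assumption~\ref{ass:lev},
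\begin{equation}\label{eq:Lambda}
\frac{6V\sqrt d}{m}\le C(\beta)\,\frac{\ell}{\zeta|J(1)|}\,\log^3(2+Bd).
\end{equation}
It remains to verify \eqref{eq:gate}. Note that $a^0\in\ell\mathcal A$ if $|\ip{e}{a^0}|\le\ell$ whenever $e$ is one of the $z_j$ or a coordinate vector. There are at most $2m$ such vectors.

\underline{Case (a).} We use $\mu$ only as an upper bound, so we may assume $\mu\ge1/m$. Let $r=\log(1/\mu)$, which tends to infinity. Let $D$ now denote the smallest odd integer with $\mu^D\le m^{-18}$, so that $3\le D\le20\log m/r$. Take for $\psi$ the Hermite polynomial of degree $D$ with unit Gaussian $L^2$ norm. Then $J(x)=J(1)x^D$, and integration by parts gives
\[
|J(1)|=\frac{(D-2)!!}{\sqrt{2\pi}\,2^{D/2}\sqrt{D!}}\in[4^{-D},1].
\]
As in \eqref{eq:var}, $\E\ip{e}{a^0}^2\le2$ for every unit vector $e$. Put $\ell=\sqrt2\,\exp(D)\,r^{D/2}$. Hypercontractivity and Markov's inequality give
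\[
\Pr(|\ip{e}{a^0}|>\ell)\le\exp(-rD)\le m^{-18}.
\]
Since $4^D\ell=m^{O(\log r/r)}=m^{o(1)}$, \eqref{eq:gate} holds for large $m$, and \eqref{eq:Lambda} is $m^{o(1)}$.

\underline{Case (b).} Take $\psi(t)=\sin(t/\zeta)$ and $\ell=6\sqrt{\log m}$. Then $\|a^0\|^2\le m$. We have
\[
\E[\psi(t')\mid t]=\exp\Big(-\frac{1-x^2}{2\zeta^2}\Big)\sin(xt/\zeta),
\]
so $|J(G_{jl})|\le\exp(-\delta^2/(2\zeta^2))=m^{-18}$ for $j\ne l$. Moreover, $J(0)=0$, and differentiation in the correlation gives
\[
J'(x)=\zeta^{-2}\,\E[\varphi(t/\zeta)\cos(t'/\zeta)]
=\frac{1}{\zeta\sqrt{2\pi(1+\zeta^2)}}\exp\Big(-\frac{1-x^2}{2\zeta^2}-\frac{x^2}{2(1+\zeta^2)}\Big).
\]
This is positive, and it is at least $1/(16\zeta)$ on $[1-\zeta^2,1]$. Hence $J(1)\ge\zeta/16\ge m^{-2}$.

For fixed $g$ and a unit vector $e$, the number $\ip{e}{a^0}$ is a sum of independent centered variables bounded by $|\ip{e}{u_l}|$. The squares of these bounds sum to one. Hoeffding's inequality gives $\Pr_{y,g}(a^0\notin\ell\mathcal A)\le4m^{-17}$. By Markov's inequality, the last condition in \eqref{eq:gate} holds with probability at least $1-4/m$ over $y$. Finally, \eqref{eq:Lambda} is $O(\ell\zeta^{-2}\log^3m)=O(\delta^{-2}\log^{9/2}m)$.\hfill$\square$

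\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

These are standard complexity arguments; compare the weight lower bound of \citet{BELM}. Let $\xi=y-\E y$ and $q^*=\sup_vq_\xi(v)$. Symmetrization and the contraction principle \citep[Theorem 4.12]{LT} each cost a factor two, so
\[
\E q^*\le4\,\E\Big\|\sum_j\omega_ju_j\Big\|\le4\sqrt d,
\]
where the $\omega_j$ are independent uniform signs. The function $y\mapsto q^*$ is convex and $1$-Lipschitz. Hence $q^*\le9\sqrt d$ except with probability $4e^{-d/16}$. By Hoeffding's inequality, $\ip{\xi}{y}\ge\varsigma^2m/2$ except with probability $e^{-cm}$. We always have $\|\xi\|^2\le4m$ and $|\ip{\xi}{f_\theta}|\le q^*\sum_is_i$.

For (a), put $t=\min\{\varsigma^2/8,\ \gamma/(9\sqrt d)\}$. Then
\[
F(\theta)\ge2t\ip{\xi}{y-f_\theta}-t^2\|\xi\|^2+2\gamma\sum_is_i\ge t\varsigma^2m-4t^2m\ge t\varsigma^2m/2 .
\]

For (b), suppose that $\mathrm{Loss}(\theta)\le\varsigma^4/64$. Then $\ip{\xi}{f_\theta}\ge\varsigma^2m/4$, and so $\sum_is_i\ge\varsigma^2m/(36\sqrt d)$.

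It remains to bound the width. By Sauer's lemma, a neuron has at most $(em/d)^d$ activation patterns. Hence the outputs of all networks of width at most $N$ lie in a union of at most $(em/d)^{dN}$ subspaces of dimension at most $Nd$. Let $\mathcal S$ be one of them, and suppose $Nd\le m/2$. Then $\E\,\mathrm{dist}(y,\mathcal S)^2\ge\varsigma^2m/2$, and convex concentration gives
\[
\Pr\big(\mathrm{dist}(y,\mathcal S)^2\le\varsigma^2m/8\big)\le Ce^{-c'm}.
\]
A union bound with $N=\lfloor cm/(d\log(em/d))\rfloor$, for a sufficiently small $c$, proves the claim.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

Apply Lemma~\ref{lem:mean} with $c_j=y_j\tau_*/\tau_j$. The random neuron $\hat f=\omega\sigma(Uv)/(\eta\kappa\tau_*)$ satisfies $\|\E\hat f-y\|_\infty\le\frac14$, and its expected size is $O(m/\sqrt d)$. By \eqref{eq:var} and hypercontractivity, $\|\hat f_j\|_{L^r}\le Cr^{D/2}\sqrt{m/d}$ for $r\ge2$.

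Average $N_0$ independent copies. By symmetrization and Khintchine's inequality, each entry deviates from its mean by at most $Cr^{(D+1)/2}\sqrt{m/(dN_0)}$ in $L^r$. Take $r=2\log m$ and $N_0=\lceil C(m/d)\log^{D+1}m\rceil$ with $C$ large. By Markov's inequality and a union bound, with positive probability all deviations are at most $\frac14$ and the total weight is $O(m/\sqrt d)$.

This network halves the bound on the residual in the maximum norm. Repeat the construction $\lceil\log_2(1/\varepsilon)\rceil$ times, each time on the rescaled residual. The total weights are bounded by a geometric series with sum $O(m/\sqrt d)$.\hfill$\square$

\end{document}
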